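# The Limits of Synthetic Principal Component Design: A Sharp Cubic Law for Covariate Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic design chooses treated units and weights to minimize the mean squared error of a treatment effect estimate. Lu, Li, Ying and Blanchet study its exact solution under a realizable factor model, with a noise condition that can force the noise to vanish as the panel grows. We determine what efficient algorithms can guarantee when the noise is a small constant. Suppose the balancing contrast is unique, its normalized entries have magnitudes in $[\epsilon,1/\epsilon]$, and the noise-to-signal ratio is at most $\eta\epsilon^2$. Suppose also that second moments are known or estimated from a long Gaussian panel. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time approximation ratio, in the worst case over factor loadings, is
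$$1+\Big(1-\frac2\pi\Big)\frac{(1-\epsilon^4)^2}{64}\,\eta^3\,\big(1+O(\sqrt\eta)\big)$$
for all $\eta$ below an absolute constant. We prove both the NP-hardness and the matching algorithmic bound. One unshifted generalized power step already attains the cubic order, with $64/27$ in place of $1-2/\pi$, and further steps do not improve this worst-case constant. For $\epsilon\le1/2$, the assignment found by the unshifted normalized method can lose order $\eta^2$.

## 1 Introduction

When an experiment has few units, the choice of treated units has a large effect on its precision. Synthetic design uses pre-treatment outcomes to select two groups, together with weights under which the groups track each other [1, 8]. The resulting optimization problem is NP-hard in general.

Lu, Li, Ying and Blanchet [14] rewrote this problem as a real phase synchronization problem. Their algorithm, Synthetic Principal Component Design (SPCD), starts from the signs of an eigenvector and applies generalized power steps. They analyze it under a linear factor model in which exactly one contrast cancels the factors. Their global guarantee requires the product of the noise variance and the largest absolute row sum of an inverse signal covariance to be small. With $N$ units and a well-conditioned signal, that row sum can be of order $\sqrt N$. The guarantee then covers only vanishing noise.

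We keep their model, drop the row-sum condition, and ask: *how close to the optimal experiment can an efficient algorithm get when the noise is small but fixed?*

Let $\eta$ be the rescaled noise level. We show that the spectral assignment loses a fraction of order $\eta^2$, and that one power step reduces the loss to order $\eta^3$. One might expect each further step to gain another order. In fact no polynomial-time algorithm can improve the order again unless P = NP, and we find the best possible coefficient of $\eta^3$.

The exponent has a simple source. The balancing contrast gives every unit a preferred group. Noise can cancel this preference for a fraction of order $\eta^2$ of the units, and for no more. These undecided units interact with relative strength of order $\eta$, and their interactions can encode a hard problem.

**Paper organization.** Section 2 sets up the model. Section 3 gives the algorithms and the main theorems. Section 4 constructs the extremal panels, and Section 5 concludes. The remaining proofs are in the appendix.

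### 1.1 Related Work

**Synthetic Control.** Doudchenko et al. [8] and Abadie and Zhao [1] formulated experimental design with synthetic controls, and [8] proves NP-hardness of exact optimization with a prescribed number of treated units. The closest work is [14], whose reformulation and model we use. These papers do not give an approximation threshold in terms of the noise.

**Phase Synchronization.** The generalized power method reaches the global optimum when the perturbation is small in both a spectral and an entrywise sense [5, 13], and for Gaussian perturbations up to a nearly optimal level [19]. We assume only a spectral bound.

**Quadratic Optimization on the Hypercube.** Nesterov [15] gave a $\pi/2$-approximation for positive semidefinite forms. Briët, Regev and Saket [6], building on [11], proved that this factor is optimal. Neither result says how the ratio behaves near a rank-one matrix. Methods for low threshold rank, such as [3], charge the discarded eigenvalues as additive error, which here costs order $\eta$.

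Our proofs borrow several ideas. Mean-preserving Gaussian thresholds appear in Raghavendra and Tan [16], and discarding a positive semidefinite Gaussian remainder is Rietz's method [17, 2]. Our reduction starts from [6], in the projection form of Bhattiprolu et al. [4]. We extend its soundness bound to unbalanced assignments and embed it in a realizable panel.

### 1.2 Main Contributions

All results are worst-case statements under Assumptions 1 and 2 below, for small $\eta$.

- We prove that a relative loss of order $\eta^3$ is NP-hard to avoid, with an explicit coefficient.
- We match this coefficient by solving a semidefinite program on only $O(\eta^2N)$ units.
- We find the exact leading losses of the spectral assignment and of unshifted SPCD. The latter is about $6.52$ times the best possible. For $\epsilon\le1/2$, we show that normalization can raise the loss to order $\eta^2$.

## 2 Mathematical Formulations

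**Problem setup.** Untreated outcomes follow the linear factor model
$$Y_t=\delta_t\mathbf 1+\mu\theta_t+e_t\in\mathbb R^N .$$
The noise $e_t$ is centered, is independent of the factors, and has covariance $\sigma I$ with $\sigma>0$. Thus $M=\mathbb E\,Y_tY_t^\top=\Sigma+\sigma I$, where $\Sigma$ is the second moment of the factor part.

A *design* is a nonzero vector $W$ with $\sum_iW_i=0$. It comes with an *assignment* $y\in\{\pm1\}^N$ satisfying $y_iW_i=|W_i|$, and unit $i$ receives weight $2|W_i|/\sum_j|W_j|$. For a constant treatment effect, the difference in weighted means has mean squared error
$$R(W)=\frac{4\,W^\top MW}{(\sum_i|W_i|)^2}.$$
Let $R^*=\min_WR(W)$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$.

**Assumption 1 (Realizability).** The kernel of $\Pi\Sigma\Pi$ within $\mathbf 1^\perp$ is spanned by one vector $z$, with $\sum_iz_i^2=N$ and $\epsilon\le|z_i|\le1/\epsilon$.

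**Assumption 2 (Noise level).** The smallest nonzero eigenvalue $\lambda$ of $\Pi\Sigma\Pi$ satisfies $\sigma/(\sigma+\lambda)\le\rho$, where $\rho:=\eta\epsilon^2$.

The appendix of [14] uses realizability in the form $\ker\Sigma=\operatorname{span}(z)$. In that case Assumption 1 holds, and Assumption 2 holds with $\eta=\sigma\|\Sigma^\dagger\|/\epsilon^2$.

We write $\langle a,b\rangle=\frac1N\sum_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$, so $z$ and all assignments are unit vectors. Throughout, $0<\epsilon<1$ and $0<\eta\le\eta_0$ for a sufficiently small absolute constant $\eta_0$. All constants in $O(\cdot)$ are absolute.

### 2.1 Synthetic Design

Put $C=\sigma(\Pi M\Pi)^\dagger$. Up to scale, this is the iteration matrix of [14] for a long panel, with the constraint $\sum_iW_i=0$ imposed exactly. An additional ridge term just increases $\sigma$. The assumptions give
$$C=\tfrac1Nzz^\top+B,\qquad Bz=0,\qquad 0\preceq B\preceq\rho I. \tag{1}$$
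Define
$$f(y)=\langle y,Cy\rangle,\qquad f^*=\max_{y\in\{\pm1\}^N}f(y),\qquad \operatorname{ex}(y)=\frac{f^*}{f(y)}-1 .$$
The next lemma is the equivalence of [14], stated for approximate solutions.

**Lemma 1.** We have $R^*=4\sigma/(Nf^*)$. If $f(y)>0$, every design with assignment $y$ satisfies $R(W)/R^*\ge1+\operatorname{ex}(y)$, and the design $W=Cy$ satisfies $R(W)/R^*\le1+\operatorname{ex}(y)$.

## 3 Algorithm Description

### 3.1 Generalized Power Methods

Both methods of [14] start at $y^0=s:=\operatorname{sgn}(z)$. With their diagonal shift set to zero, they iterate
$$\text{SPCD: }\ y^{t+1}=\operatorname{sgn}(Cy^t),\qquad\quad \text{NormSPCD: }\ y^{t+1}=\operatorname{sgn}\big(C(y^t/d)\big).$$
Here $d_i=\sqrt{C_{ii}}$, division is entrywise, and ties are broken arbitrarily.

Our algorithm uses the product $Cs$ to locate the undecided units. Below, $\Phi$ is the standard normal distribution function.

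> **Algorithm 1 (Screened semidefinite design).**
>
> 1. Set $m=\langle z,s\rangle$ and $S=\{i: s_i(Cs)_i\le\sqrt\eta\,m|z_i|\}$.
> 2. Fix $y_i=s_i$ outside $S$, and write $Nf(y)=y_S^\top Jy_S+\ell^\top y_S+\text{const}$ with $J=C_{SS}$.
> 3. Maximize $\operatorname{tr}(JX)+\ell^\top b$ subject to $X\succeq bb^\top$ and $X_{ii}=1$.
> 4. Draw standard normals $(\xi_i)_{i\in S}$, jointly Gaussian with the correlations of $X-bb^\top$. Set $y_i=\operatorname{sgn}(\xi_i+t_i)$, where $2\Phi(t_i)-1=b_i$. If $|b_i|=1$, set $y_i=b_i$.
> 5. Repeat step 4 $\lceil2N/\sqrt\eta\rceil$ times. Let $y$ maximize $f$ among these draws and $s$. Return $W=Cy$.

### 3.2 Global Guarantee and Its Limit

Set
$$\kappa_2=\frac{(1-\epsilon^2)^2(1+\epsilon^2)}{32}\,\eta^2,\qquad \kappa_3=\frac{(1-\epsilon^4)^2}{64}\,\eta^3 .$$
In both theorems, $\epsilon$ and $\eta$ are fixed rationals. The input is a rational pair $(\Sigma,\sigma)$ of any size that satisfies Assumptions 1 and 2.

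**Theorem 1 (Cubic law).** There is an absolute constant $K$ such that the following hold.

(a) It is NP-hard to approximate $R^*$ within the factor
$$1+(1-K\eta)(1-2/\pi)\,\kappa_3 .$$

(b) Algorithm 1 runs in polynomial time. With probability at least $1-e^{-N}$, its output satisfies
$$R(W)/R^*\le1+(1+K\sqrt\eta)(1-2/\pi)\,\kappa_3 .$$

Since $R(W)$ is easy to evaluate, part (a) also applies to finding a design.

**Theorem 2 (Spectral methods).** Take suprema over all inputs.

(a) The initialization satisfies $\sup\operatorname{ex}(y^0)=(1+O(\eta))\,\kappa_2$.

(b) For every $t\ge1$, SPCD satisfies $\sup\operatorname{ex}(y^t)=(1+O(\eta))\,\frac{64}{27}\kappa_3$. The lower bound comes from an input on which $y^0$ is a fixed point.

(c) If $\epsilon\le1/2$, there is an input on which NormSPCD has $\operatorname{ex}(y^t)\ge2\kappa_2$ for all $t\ge1$.

**Corollary 1 (Finite panels).** Suppose only $T$ independent samples from $\mathcal N(0,M)$ are observed. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm with $T=\operatorname{poly}(N)$ achieves the factor in Theorem 1(a) with probability $2/3$ on all inputs. If $T\ge K'(\epsilon,\eta)N^2$, the factor in Theorem 1(b), with a larger absolute $K$, is achievable with probability $1-3e^{-N}$.

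**Remark 1.** The appendix of [14] states global convergence of the normalized method when the spectral and row-sum norms of $\Delta=NB$ are at most $\epsilon N/28$. In our example for Theorem 2(c), both norms are $O(\epsilon^2N)$. So, at zero shift and for small $\epsilon$, that hypothesis has to be strengthened to order $\epsilon^2N$ or smaller.

## 4 Extremal Panels

Call a matrix an *instance* if it has the form (1) with $\|z\|=1$ and $\epsilon\le|z_i|\le1/\epsilon$. We do not require $C\mathbf 1=0$, because Lemma 2 in the appendix turns any rational instance into a panel. All our lower bounds use one family of instances.

A fraction $\alpha=1/(1+\epsilon^2)$ of the units are *light*, with $z_i=\epsilon$. The others are *heavy*, with $z_i=1/\epsilon$. Then $\|z\|=1$, $s=\mathbf 1$, and $m=\langle z,s\rangle=2\epsilon/(1+\epsilon^2)$. Each class contributes $m/2$ to this inner product. Put
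$$\gamma=\sqrt{1-m^2}=\frac{1-\epsilon^2}{1+\epsilon^2},\qquad k_0=\frac{\rho^2\gamma^2}{4m^2\epsilon^2}=\frac{\eta^2(1-\epsilon^2)^2}{16}.$$
Direct substitution gives $\epsilon k_0/m=\kappa_2$ and $\rho k_0/m^2=\kappa_3$.

Choose $k\in[k_0/5,5k_0]$, $\omega\in[1/3,3/4]$, and a set $S$ of $kN$ light units. With $\nu^2=k-k^2/\alpha$, define
$$u_1=\mathbf 1_{\rm light}-\mathbf 1_{\rm heavy},\qquad u_2=\frac{\mathbf 1_S-(k/\alpha)\mathbf 1_{\rm light}}{\nu},\qquad \psi=\sqrt{1-\omega}\,u_1-\sqrt\omega\,u_2 .$$
The vectors $z,u_1,u_2$ are orthonormal. Hence $C_0=(zz^\top+\rho\psi\psi^\top)/N$ is an instance. Write $f_0$ for its objective.

We have $\langle\psi,s\rangle=\gamma\sqrt{1-\omega}$ and $\langle\psi,\mathbf 1_S\rangle=k\sqrt{1-\omega}-\nu\sqrt\omega$. Using $\rho\gamma=2m\epsilon\sqrt{k_0}$ and $\sqrt k=O(\eta)$, we obtain
$$\begin{aligned}
A&:=\langle\mathbf 1_S,C_0s\rangle=m\epsilon\Big[k-2\sqrt{\omega(1-\omega)kk_0}+O(\eta)k_0\Big],\\
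Q&:=\langle\mathbf 1_S,C_0\mathbf 1_S\rangle=\rho k\,(\omega+O(\eta)).
\end{aligned}\tag{2}$$
In particular $Q=O(\eta)m\epsilon k_0$. A vector that equals $1$ outside $S$ and has mean $b\in[-1,1]$ on $S$ has value
$$F(b)=F(0)+2(A-Q)b+Qb^2,\qquad F(b)=m^2(1+O(\eta)). \tag{3}$$

We will use the following parameters.

| Result | $\omega$ | $k/k_0$, up to $O(\eta)$ | Behavior on $S$ |
|---|---|---|---|
| Theorem 1(a) | $1/2$ | $1$ | Neither group is preferred. |
| Theorem 2(a) | $1/2$ | $1/4$ | The spectral signs are wrong. |
| Theorem 2(b) | $2/3$ | $8/9$ | Flipping $S$ helps, but SPCD does not move. |
| Theorem 2(c) | $1/2$ | $9/4$ | Flipping $S$ hurts, but NormSPCD flips it. |

The matrix $C_0$ is rational whenever $k$ and $\nu^{-1}\sqrt{\omega/(1-\omega)}$ are rational. Such pairs $(k,\omega)$ are dense. All the quantities above are continuous in $(k,\omega)$ and do not depend on $N$. We may therefore replace any chosen pair by a sufficiently close pair of this kind.

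## 5 Conclusion

Under the realizable factor model with small constant noise, the worst-case cost of computational efficiency is $(1-2/\pi)\kappa_3$ to leading order. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the loss of one SPCD step can be reduced by a factor of about $6.52$ and no further. We have not determined the exact threshold at moderate noise or the shortest panel for which Corollary 1 holds.

# Appendix

## A Organization of the Appendix

- Appendix B relates panels to instances.
- Appendix C proves the upper bounds, which hold for every instance.
- Appendix D proves the lower bounds.
- Appendix E treats finite panels.

## B Equivalence between Panels and Instances

*Proof of Lemma 1.* Write $|W|_1=\frac1N\sum_i|W_i|$, so that $R(W)=4\langle W,MW\rangle/(N|W|_1^2)$. If $W$ has assignment $y$, Cauchy–Schwarz on $\mathbf 1^\perp$ gives
$$|W|_1^2=\langle\Pi y,W\rangle^2\le\langle W,MW\rangle f(y)/\sigma .$$
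Thus $R(W)\ge4\sigma/(Nf(y))$.

If $W=Cy$, then $\langle W,MW\rangle=\sigma f(y)$ and $|W|_1\ge\langle y,W\rangle=f(y)$. Thus $R(W)\le4\sigma/(Nf(y))$. The three claims follow. ∎

**Lemma 2.** Given a rational instance $C$ and a rational $\zeta\in(0,1)$, one can construct in polynomial time an input on $2N$ units that satisfies Assumptions 1 and 2. Its objective $f'$ obeys
$$\big|f'(y_1,y_2)-f\big((y_1-y_2)/2\big)\big|\le\zeta,\qquad |f'^*-f^*|\le\zeta .$$
If SPCD or NormSPCD on $C$ never meets a tie, then for small enough $\zeta$ its iterates on the new input are $(y^t,-y^t)$.

*Proof.* Let $z'=(z,-z)$, and let $\Pi'$ project onto $\{\mathbf 1,z'\}^\perp$. Set
$$C'=\frac{z'z'^\top}{2N}+\frac{1-\zeta}2\begin{pmatrix}B&-B\\-B&B\end{pmatrix}+\zeta\rho\,\Pi' .$$
Then $C'\mathbf 1=0$ and $C'z'=z'$, and the other eigenvalues lie in $[\zeta\rho,\rho]$. Take $\sigma=1$ and $\Sigma=C'^\dagger-\Pi+\mathbf 1\mathbf 1^\top$. This is the factor model with $\mu=(C'^\dagger-\Pi)^{1/2}$ and independent standard Gaussian $\delta_t,\theta_t$. It satisfies both assumptions, and its iteration matrix is $C'$.

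At $\zeta=0$ we have $f'(y_1,y_2)=f((y_1-y_2)/2)$, and the terms involving $\zeta$ have operator norm at most $\zeta\rho$. This gives the first bound. The second follows because the convex function $f$ has maximum $f^*$ on $[-1,1]^N$.

At $\zeta=0$ we also have $C'(a,-a)=(Ca,-Ca)$, and the diagonal entries are halved. The iterates take finitely many values, so the last claim follows by continuity. ∎

## C Optimization Theory

### C.1 Preliminaries

Conjugating $C$ by $\operatorname{diag}(s)$, we may assume $z>0$ and $s=\mathbf 1$. Averaging $(z_i-\epsilon)(1/\epsilon-z_i)\ge0$ gives
$$m=\langle z,s\rangle\ge\frac{2\epsilon}{1+\epsilon^2}\ge\epsilon .$$
Let $v=s-mz$, so $\|v\|^2=1-m^2$. Define $k_0=\rho^2(1-m^2)/(4m^2\epsilon^2)$, now with this general $m$. Both $k_0/m$ and $k_0/m^2$ decrease in $m$, and Section 4 uses the smallest possible $m$. Hence
$$\rho\le\eta m\epsilon\le\eta m^2\le\eta,\qquad \epsilon^2k_0\le\eta\rho,\qquad \frac{\epsilon k_0}m\le\kappa_2,\qquad\frac{\rho k_0}{m^2}\le\kappa_3 . \tag{4}$$
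Also $f(s)\ge m^2$.

Put $h=-Cs=-mz-Bv$. For $x\in\{0,1\}^N$,
$$f(s-2x)-f(s)=4G(x),\qquad G(x):=\langle h,x\rangle+\langle x,Cx\rangle .$$
We repeatedly use $\langle z,x\rangle\ge\epsilon\|x\|^2$.

**Lemma 3.** Let $x\in\{0,1\}^N$ be nonzero. Put $k=\|x\|^2$ and $\omega=\langle x,Bx\rangle/(\rho k)\in[0,1]$. Then
$$\langle h,x\rangle\le2m\epsilon\sqrt{\omega(1-\omega)kk_0}-(1-\eta)m\langle z,x\rangle .$$

*Proof.* Write $Bx=\rho\omega x+r$, where $r\perp x$. Since $B^2\preceq\rho B$, we have $\|r\|^2\le\rho^2\omega(1-\omega)k$. Therefore
$$-\langle v,Bx\rangle=\rho\omega\big(m\langle z,x\rangle-k\big)-\langle v,r\rangle\le\eta m\langle z,x\rangle+\rho\|v\|\sqrt{\omega(1-\omega)k}.$$
Now use $\rho\|v\|=2m\epsilon\sqrt{k_0}$ and $\langle h,x\rangle=-m\langle z,x\rangle-\langle v,Bx\rangle$. ∎

Fix an optimum $y^*=s-2x^*$ with $\langle z,y^*\rangle\ge0$. If $x^*=0$, then $s$ is optimal. All upper bounds then hold, because neither SPCD nor Algorithm 1 ends with a smaller value of $f$. So assume $x^*\ne0$, and let $k,\omega$ be its parameters from Lemma 3.

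**Lemma 4 (Localization).** We have $\langle z,x^*\rangle\le\eta m/2$ and
$$0\le G(x^*)\le2m\epsilon\sqrt{\omega(1-\omega)kk_0}-(1-3\eta)m\langle z,x^*\rangle . \tag{5}$$
Consequently
$$k\le\frac{4\omega(1-\omega)k_0}{(1-3\eta)^2},\qquad\langle z,x^*\rangle^2=O(\eta)\rho k_0 .$$

*Proof.* Optimality gives $\langle z,y^*\rangle^2\ge f(s)-\rho\ge(1-\eta)m^2$. Hence $m-2\langle z,x^*\rangle\ge(1-\eta)m$, which is the first claim. It follows that
$$\langle x^*,Cx^*\rangle\le\langle z,x^*\rangle^2+\rho k\le2\eta m\langle z,x^*\rangle .$$
Adding Lemma 3 proves (5).

Substituting $\langle z,x^*\rangle\ge\epsilon k$ into (5) gives the bound on $k$. Substituting that bound back gives $\langle z,x^*\rangle\le\epsilon k_0/(1-3\eta)^2$. The last claim now follows from (4). ∎

### C.2 The Spectral Initialization and the Power Method

*Upper bound in Theorem 2(a).* By (5),
$$f^*-f(s)\le4m\epsilon\Big[\sqrt{kk_0}-(1-3\eta)k\Big]\le\frac{m\epsilon k_0}{1-3\eta}.$$
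Divide by $f(s)\ge m^2$ and apply (4). ∎

*Upper bound in Theorem 2(b).* The vector $x^1=(s-y^1)/2$ maximizes $\langle h,x\rangle$ over $\{0,1\}^N$. Since $C\succeq0$, we have $G(x^1)\ge\langle h,x^*\rangle$. Lemma 4 then gives
$$f^*-f(y^1)\le4\langle x^*,Cx^*\rangle=4\rho\omega k+4\langle z,x^*\rangle^2\le\big(16\,\omega^2(1-\omega)+O(\eta)\big)\rho k_0 .$$
The maximum of $\omega^2(1-\omega)$ on $[0,1]$ is $4/27$.

Each SPCD step maximizes the tangent plane of the convex function $f$. Thus $f(y^t)\ge f(y^1)\ge f(s)\ge m^2$, and (4) finishes the proof. ∎

### C.3 Rounding with an Arbitrary Linear Term

Let $c=\sqrt{2/\pi}$. For $b=2\Phi(t)-1$, define $q(b)=ce^{-t^2/2}$, and set $q(\pm1)=0$. Also let $p(b)=\sqrt{1-b^2}$. A standard normal $\xi$ satisfies
$$\mathbb E\operatorname{sgn}(\xi+t)=b,\qquad\mathbb E\,\xi\operatorname{sgn}(\xi+t)=q(b),\qquad\mathbb E|\xi+t|=q(b)+tb. \tag{6}$$

The square $[-|t|,|t|]^2$ has Gaussian measure $b^2$. The classical comparison with its inscribed and circumscribed discs gives $1-e^{-t^2/2}\le b^2\le1-e^{-t^2}$. Equivalently,
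$$c\,p^2\le q\le c\,p. \tag{7}$$

Differentiation in $b$ gives $q'=-t$, $q''=-1/q$ and $p''=-1/p^3$. By (7), $(p-cq)''\le-p^{-3}+p^{-2}\le0$. So $p-cq$ is concave and even, and it vanishes at $\pm1$. Therefore
$$0\le p-cq\le p(0)-cq(0)=1-c^2. \tag{8}$$

**Lemma 5.** Let $J$ be an $n\times n$ matrix with $0\preceq J\preceq LI$, and let $\ell\in\mathbb R^n$ be arbitrary. Steps 3 and 4 of Algorithm 1 produce $y$ with
$$\mathbb E\big[y^\top Jy+\ell^\top y\big]\ge\max_{x\in\{\pm1\}^n}\big[x^\top Jx+\ell^\top x\big]-(1-2/\pi)Ln .$$

*Proof.* Put $a_i=p(b_i)\xi_i$ and $a_i'=q(b_i)\xi_i$. Both vanish when $|b_i|=1$. The semidefinite value is at least the maximum over the cube, and it equals
$$b^\top Jb+\ell^\top b+\mathbb E\,a^\top Ja .$$

Write $y=b+a'+r$. By (6), $\mathbb Er_i=\mathbb Er_i\xi_i=0$. Since $r_i$ is a function of $\xi_i$ and the vector $\xi$ is Gaussian, $\mathbb Er_i\xi_j=0$ for every $j$. The rounded value therefore has expectation
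$$b^\top Jb+\ell^\top b+\mathbb E\,a'^\top Ja'+\mathbb E\,r^\top Jr,$$
and the last term is nonnegative.

Writing $J[x]=x^\top Jx$, we have the identity
$$(1-c^2)\big(J[a]-J[a']\big)=J[a-ca']-J[ca-a'] .$$
By (8), the expected loss is thus at most
$$\frac{\mathbb E\,J[a-ca']}{1-c^2}\le\frac L{1-c^2}\sum_i\big(p(b_i)-cq(b_i)\big)^2\le(1-c^2)Ln. \qquad∎$$

### C.4 Proof of Theorem 1(b)

Put $\delta=\sqrt\eta$, so that $S=\{i:h_i\ge-\delta mz_i\}$.

*The screened problem is small.* If $S$ is nonempty, Lemma 3 applied to $\mathbf 1_S$ gives
$$(1-\eta-\delta)\langle z,\mathbf 1_S\rangle\le\epsilon\sqrt{k_0|S|/N}.$$
Hence $|S|/N\le(1+O(\delta))k_0$.

On $S$ we have $(1-\delta)mz_i\le-(Bv)_i$, so
$$\frac1N\sum_{i\in S}z_i^2\le\frac{\rho^2}{(1-\delta)^2m^2}=O(\eta)\rho .$$
It follows that $0\preceq C_{SS}\preceq(1+O(\eta))\rho I$.

*Screening costs little.* Split $x^*=x'+x''$, with $x'$ supported on $S$ and $x''$ supported outside $S$. Then $\langle h,x''\rangle\le-\delta m\langle z,x''\rangle$. By Lemma 4,
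$$\langle z,x^*\rangle^2-\langle z,x'\rangle^2\le2\langle z,x^*\rangle\langle z,x''\rangle\le\eta m\langle z,x''\rangle .$$
Including the terms with $B$, and using $\rho\le\eta m\epsilon$, we get
$$\begin{aligned}
G(x^*)-G(x')&\le-(\delta-\eta)m\langle z,x''\rangle+2\rho\|x'\|\|x''\|+\rho\|x''\|^2\\
&\le-(\delta-2\eta)m\epsilon\|x''\|^2+2\rho\sqrt k\,\|x''\|\\
&\le\frac{\rho^2k}{(\delta-2\eta)m\epsilon}=O(\delta)\rho k_0 .
\end{aligned}$$

*Rounding.* The assignment $s-2x'$ agrees with $s$ outside $S$. By Lemma 5, one draw therefore satisfies
$$\mathbb E\,[f^*-f(y)]\le D,\qquad D=(1+O(\delta))(1-2/\pi)\rho k_0 .$$
By Markov's inequality, a draw has loss at most $(1+\delta)D$ with probability at least $\delta/2$. All draws fail with probability at most $e^{-N}$. The selected assignment has $f(y)\ge m^2$, so (4) and Lemma 1 give the claimed ratio.

The semidefinite program can be solved to any inverse-polynomial accuracy in polynomial time [12]. Numerical errors are absorbed by increasing $K$, since $\delta\kappa_3$ is a fixed positive number. ∎

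## D Lower Bounds

### D.1 A Hard Projection

We use two known results. In this subsection, $|a|_2$ and $|a|_4$ are the usual unnormalized norms.

**Fact 1** ([6, Theorem 2.1 and Lemmas 3.2–3.3]). For every $\delta>0$ there is an integer $n$ for which the following problem is NP-hard. The input is a finite set $V$ and a subspace $H\subseteq(\mathbb R^n)^V$, given by integer linear equations. One must distinguish two cases:

- YES: some $a\in H$ has every block $a_v$ equal to a standard basis vector.
- NO: every $a\in H$ satisfies $\mathbb E_v|a_v|_4\le\delta\,(\mathbb E_v|a_v|_2^2)^{1/2}$.

This is the real case of the reduction in [6, Section 3], applied to the identity map $\ell_2^n\to\ell_4^n$. That map meets the three hypotheses of their Theorem 3.1 with completeness $1$ and any positive soundness parameter.

**Fact 2** ([10]; [18, Theorem 4]). Let $\chi$ be uniform on $\{\pm1\}^n$, let $\xi$ be standard normal, and let $a\ne0$. The Wasserstein-1 distance between $\sum_ja_j\chi_j$ and $|a|_2\,\xi$ is at most $\sum_j|a_j|^3/|a|_2^2$. In particular, it is at most $|a|_4$.

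The term $Qb^2$ in (3) rewards unbalanced assignments on $S$. We therefore need a soundness bound that improves with $|b|$.

**Lemma 6.** Fix $\delta\in(0,1)$ and a positive integer $j_0$. Consider rational orthogonal projections $P$ on $\mathbb R^\Omega$ with $P\mathbf 1=0$ and $|\Omega|$ divisible by $j_0$. It is NP-hard to distinguish:

- YES: $Py=y$ for some $y\in\{\pm1\}^\Omega$.
- NO: every $y\in[-1,1]^\Omega$ with mean $b$ has $\mathbb E_\Omega(Py)^2\le c^2(1-b^2)+3\delta$.

*Proof.* Start from Fact 1 and put $\Omega=V\times\{\pm1\}^n\times[j_0]$. Let $P$ project onto the functions
$$g(v,\chi,i)=\sum_ja_v(j)\chi_j,\qquad a\in H .$$
These functions have mean zero, and $P$ is computable in polynomial time. In the YES case one of them is $\pm1$-valued.

In the NO case, take such a $g$ with $\mathbb Eg^2=\mathbb E_v|a_v|_2^2=1$. Let $r_v=|a_v|_2$, and let $b_v$ be the mean of $y$ on block $v$. If $r_v>0$ and $|b_v|<1$, choose $t$ with $2\Phi(t)-1=b_v$. By Fact 2 and (6),
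$$\mathbb E[gy\mid v]\le\mathbb E\big[\,|g+r_vt|\;\big|\;v\big]-r_vtb_v\le r_v\,q(b_v)+|a_v|_4 .$$
In the remaining cases $\mathbb E[gy\mid v]=0$, so the final bound still holds.

Now average over $v$, and use (7), Cauchy–Schwarz and $\mathbb E_vb_v^2\ge b^2$. This gives $\mathbb E\,gy\le c\sqrt{1-b^2}+\delta$. Maximizing over $g$ and squaring proves the lemma. ∎

### D.2 Proof of Theorem 1(a)

*The instance.* Use Section 4 with $\omega=1/2$. By (2),
$$A-Q=m\epsilon\big[k-\sqrt{kk_0}+O(\eta)k_0\big].$$
This continuous function of $k$ is negative at $k_0/4$ and positive at $4k_0$. It therefore vanishes at some $k=(1+O(\eta))k_0$. After the small perturbation that makes $C_0$ rational, we have
$$|A-Q|\le\eta\rho k,\qquad Q=\big(\tfrac12+O(\eta)\big)\rho k\le c^2\rho k. \tag{9}$$
The last inequality uses $1/2<2/\pi$.

Apply Lemma 6 with $\delta=\eta$. Choose $j_0$ so that $N=|\Omega|/k$ and $\alpha N$ are integers. Identify $S$ with $\Omega$, extend $P$ by zero, and put
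$$C=C_0+\rho P .$$
Vectors in the range of $P$ are supported on $S$ and sum to zero, so they are orthogonal to $z$ and $\psi$. Thus $B=\rho(\psi\psi^\top/N+P)$ is $\rho$ times a projection, and $Bz=0$. So $C$ is an instance, with
$$f(y)=f_0(y)+\rho k\,\mathbb E_\Omega(Py_S)^2 .$$

*YES case.* Use the sign vector of Lemma 6 on $S$, and $1$ elsewhere. Its mean on $S$ is zero, so
$$f^*\ge F(0)+\rho k .$$

*NO case.* Let $y$ be an assignment with mean $b$ on $S$. The value $f_0(y)$ is an even convex function of three means: those on $S$, on the other light units, and on the heavy units. With $b$ fixed, it is maximized when the last two means are $\pm1$.

If these two means are opposite, the inner product with $z$ is at most $2\epsilon k$ in absolute value. The value is then at most $4\epsilon^2k^2+\rho=O(\eta)m^2$, which is less than $F(b)$. If they are equal, the value is $F(b)$ or $F(-b)$. Hence (3), (9) and Lemma 6 give
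$$\begin{aligned}
f(y)&\le F(0)+2\eta\rho k+c^2\rho k\,b^2+\rho k\big(c^2(1-b^2)+3\eta\big)\\
&=F(0)+(c^2+5\eta)\rho k .
\end{aligned}$$

*The gap.* The two cases differ by a factor of at least
$$1+\frac{(1-c^2-5\eta)\rho k}{F(0)+\rho k}=1+(1+O(\eta))(1-2/\pi)\kappa_3 .$$
Lemma 2 with $\zeta\le\eta\rho k_0$ preserves this estimate. Lemma 1 transfers it to $R^*$. ∎

### D.3 The Examples in Theorem 2

Here $C=C_0$. By (3), flipping all of $S$ changes the objective by $F(-1)-F(1)=4(Q-A)$. Outside $S$ we have $|\psi_i|\le2$. No ties occur in the iterations below, so Lemma 2 with small $\zeta$ turns each example into a panel.

*Part (a).* Take $\omega=1/2$ and $k=k_0/4$. By (2), $4(Q-A)=(1+O(\eta))m\epsilon k_0$. Dividing by $F(1)$ gives $\operatorname{ex}(s)\ge(1-O(\eta))\kappa_2$.

*Part (b).* Take $\omega=2/3$. By (2) and continuity, $A=\eta\rho k_0$ at some $k=(8/9+O(\eta))k_0$. On $S$ we have $(Cs)_i=A/k>0$. Outside $S$ we have $(Cs)_i\ge m\epsilon-2\rho>0$. So $s$ is a fixed point of SPCD. However, flipping $S$ gains
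$$4(Q-A)=\Big(4\cdot\frac23\cdot\frac89+O(\eta)\Big)\rho k_0 .$$
Thus $\operatorname{ex}(y^t)\ge(1-O(\eta))\frac{64}{27}\kappa_3$ for every $t$.

*Part (c).* Let $\epsilon\le1/2$. Take $\omega=1/2$ and $k=9k_0/4$, so that $\sqrt k=3\eta(1-\epsilon^2)/8$. Rescaling $d$ does not affect the iteration, so we may use $d_i=(z_i^2+\rho\psi_i^2)^{1/2}$. Then $d_i\ge\epsilon$ everywhere, and $d_i=(1+O(\eta))z_i$ outside $S$.

Let $y$ be any assignment equal to $1$ outside $S$, and put $a=y/d$. Since $|a_i|\le1/\epsilon$ and $\frac1N\sum_i|u_{2,i}|=2\nu=O(\eta)$, we have
$$\langle z,a\rangle=1+O(\eta),\qquad\langle u_1,a\rangle=\frac{1-\epsilon^2+O(\eta)}\epsilon,\qquad\langle u_2,a\rangle=O(\eta/\epsilon).$$
Outside $S$, it follows that
$$(Ca)_i=(1+O(\eta))z_i+O(\rho/\epsilon)=(1+O(\eta))z_i>0 .$$
On $S$ we have $\psi_i=-(1+O(\eta))/\sqrt{2k}$, and so
$$(Ca)_i=(1+O(\eta))\epsilon-(1+O(\eta))\frac{\rho(1-\epsilon^2)}{2\epsilon\sqrt k}=\epsilon\Big(1-\frac43+O(\eta)\Big)<0 .$$

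Thus $y^t=s-2\cdot\mathbf 1_S$ for all $t\ge1$. By (2),
$$f(s)-f(y^t)=4(A-Q)=(3+O(\eta))m\epsilon k_0,$$
which gives $\operatorname{ex}(y^t)\ge(3-O(\eta))\kappa_2>2\kappa_2$. ∎

In this last example, the absolute row sums of $B$ are at most $\rho\max_i|\psi_i|=O(\rho/\sqrt k)=O(\epsilon^2)$. This is the estimate used in Remark 1.

## E Generative Models

*Proof of Corollary 1.* Given a hard input, a randomized reduction can simulate polynomially many Gaussian samples to polynomially many bits, run the proposed algorithm, and evaluate $R(W)$. A design within the factor of Theorem 1(a) then separates the two cases of Appendix D.2. This proves the lower bound.

For the upper bound, fix a small $\zeta>0$, and let $T$ be at least a large absolute multiple of $N^2/\zeta^2$. With probability at least $1-2e^{-u^2/2}$, the singular values of a $T\times N$ standard Gaussian matrix lie within $\sqrt N+u$ of $\sqrt T$ [7]. So, with probability at least $1-2e^{-N}$, the sample second moment satisfies
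$$(1-\zeta/\sqrt N)M\preceq\widehat M\preceq(1+\zeta/\sqrt N)M .$$

On this event, $\sigma(\Pi\widehat M\Pi)^\dagger$ is within $2\zeta/\sqrt N$ of $C$ in operator norm. The top eigenvalue of $C$ is separated from the others by at least $1/2$. By the Davis–Kahan theorem [9], the estimated eigenvector, suitably signed and normalized, satisfies
$$\max_i|\hat z_i-z_i|\le\sqrt N\,\|\hat z-z\|=O(\zeta).$$

Dividing $(\Pi\widehat M\Pi)^\dagger$ by its top eigenvalue therefore gives an instance with parameters $\epsilon-O(\zeta)$ and $\rho+O(\zeta)$. Run Algorithm 1 on it. Risks under $M$ and $\widehat M$ differ by a factor $1+O(\zeta)$, and the bound in Theorem 1(b) is continuous in $(\epsilon,\rho)$. Choosing $\zeta$ small in terms of $(\epsilon,\eta)$ completes the proof. ∎
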